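# Sharp Grid-Size Laws for Sum-Up Rounding in the Presence of Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-up rounding for vanishing constraints has a worst-case control deviation that grows linearly with the number $M$ of modes. The analysis of Manns, Kirches and Lenders uses grids of unrestricted length to drive the deviation towards a staircase. We ask how far their estimate can be improved when the grid has only $N$ intervals.

For $M\ge3$ and every permutation-invariant norm, we prove that the worst case falls short of its limit for $N\to\infty$ by the fraction $\exp(-(12+O(1/M))N/M^3+O(1))$. For the Euclidean norm, we determine the worst case up to a factor $1+o(1)$ as $M\to\infty$, uniformly in $N$. The upper bounds hold on arbitrary grids. The matching examples use equidistant grids and apply to every deterministic causal rule that respects the support of the relaxed control.

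## 1. Introduction

Mixed-integer optimal control problems ask for controls with values in a finite set $\{v_1,\dots,v_M\}$. A common approach computes a relaxed control $\alpha$ with values in the unit simplex and rounds it to a binary control $\omega$ on a grid [11]. Under a mixed constraint $0\le c(x,v)$, the relaxation considered in [7, 8] is

$$
\min_{x,\alpha}\ j(x)\quad\text{s.t.}\quad \dot x=\sum_{i=1}^M\alpha_i f(x,v_i),\quad x(0)=x_0,\quad 0\le\alpha_i\,c(x,v_i)\ \text{ for all } i. \tag{RC}
$$

The sum-up rounding variant SUR-SOS-VC never activates a mode on an interval where its relaxed weight vanishes. On a grid with maximum interval length $\bar\Delta$, it satisfies

$$
\sup_{t\in[0,T]}\Big\|\int_0^t\alpha-\omega\Big\|_\infty\le C\bar\Delta. \tag{P}
$$

Kirches, Lenders and Manns [7] proved (P) with $C=M+1$ and showed that $C\ge(M-1)/2$ is necessary. Manns, Kirches and Lenders [8] obtained $C=\lfloor M/2\rfloor$ and conjectured the value $(M-1)/2$. Their proof appends intervals until selected entries of the deviation nearly form a staircase. It shows that finitely many intervals suffice, but does not count them. A given grid may be too short to build the staircase, which leaves room to improve (P).

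On equidistant grids, SUR-SOS-VC is the greedy rule for a general form of the carpool problem [6]. In that setting, the constant $(M-1)/2$ and its optimality among online rules are due to Coppersmith et al. [5], and we claim no novelty for this value. For inputs that split each interval equally between two modes, the optimal order after $N$ intervals is $\min\{N^{1/3},M\}$. The lower bound is due to Ajtai et al. [1], and the upper bound was recently proved by Bansal et al. [2]. These results leave constant factors open and do not describe the approach to the limit.

### 1.1. Contributions

We determine the exponential rate at which the worst case approaches its limit, including the leading constant. In particular, a deviation of $((M-1)/2-\varepsilon)\bar\Delta$ in (P) first becomes possible with

$$
(1+o(1))\,\frac{M^3}{12}\,\ln\frac M\varepsilon
$$

intervals, as $M\to\infty$ and $\varepsilon/M\to0$. For the Euclidean norm and $M\to\infty$, we determine the whole transition from short to long grids.

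In both results, no deterministic causal rule that respects the support of $\alpha$ does better than SUR-SOS-VC, to the stated precision. Causality is needed, because offline rounding on equidistant grids admits a constant in (P) that is independent of $M$ [3].

### 1.2. Structure of the Article

Section 2 states the results, and Section 3 applies them to a state equation. Section 4 proves them, assuming that certain inputs exist. These inputs are constructed in Section 5. Section 6 contains concluding remarks.

### 1.3. Notation

Let $[n]:=\{1,\dots,n\}$ and $a_+:=\max\{a,0\}$. A grid $0=t_0<\dots<t_N=T$ has interval lengths $h_n\le\bar\Delta$. The average of $\alpha$ on interval $n$ is $\alpha_n$, and $\phi_n:=\int_0^{t_n}\alpha-\omega$.

For $z\in\mathbb R^M$ with zero sum, let $P_k(z)$ be the sum of its $k$ largest entries. We call $P(z)=(P_k(z))_{k=0}^M$ the *profile* of $z$. Majorization $z\prec y$ means $P(z)\le P(y)$. It implies $\|z\|\le\|y\|$ for every permutation-invariant norm, and $\sum_i(z_i-t)_+\le\sum_i(y_i-t)_+$ for all $t$, see [9].

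For a sequence $p$, we write $(Ap)_k:=2p_k-p_{k-1}-p_{k+1}$. Thus $(AP(z))_k\ge0$ is the *gap* between the entries of ranks $k$ and $k+1$. If $p_0=p_M=0$, we set

$$
E(p):=\tfrac12\sum_{k=1}^M(p_k-p_{k-1})^2=\tfrac12\langle p,Ap\rangle,
$$

so that $E(P(z))=\frac12\|z\|_2^2$. The unit staircase and its profile are

$$
s:=\Big(\frac{M+1}2-i\Big)_{i\in[M]},\qquad w_k:=P_k(s)=\frac{k(M-k)}2 .
$$

They satisfy $Aw=1$ and $\sum_kw_k=\|s\|_2^2=W:=(M^3-M)/12$.

## 2. Statement of the Results

**Definition 2.1.** Let $F_n:=\{i:\alpha_{n,i}>0\}$ and $\gamma_n:=\phi_{n-1}+h_n\alpha_n$. A *causal rule* selects $i_n\in F_n$ as a deterministic function of the grid and of $\alpha_1,\dots,\alpha_n$. It sets $\omega=e_{i_n}$ on interval $n$, which gives $\phi_n=\gamma_n-h_ne_{i_n}$. The rule *SUR-SOS-VC* selects the smallest maximizer of $\gamma_{n,i}$ over $i\in F_n$.

Fix a permutation-invariant norm and consider the error $\max_{n\le N}\|\phi_n\|/\bar\Delta$. Let $C^{\rm sur}(M,N)$ be its supremum for SUR-SOS-VC over all relaxed controls and all grids with $N$ intervals. Let $C^{\rm causal}(M,N)$ be the infimum, over all causal rules, of its supremum over all relaxed controls on the equidistant grid. Then $C^{\rm causal}\le C^{\rm sur}$.

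**Theorem 2.2.** *For all $M\ge3$, all $N\ge1$ and every permutation-invariant norm,*

$$
1-\frac32\exp\Big(\frac{-12N}{M(M-1)(M+19)}\Big)\le\frac{C^{\rm causal}(M,N)}{\|s\|}\le\frac{C^{\rm sur}(M,N)}{\|s\|}\le1-\frac1{12}\exp\Big(\frac{-12N}{M(M-1)^2}\Big).
$$

The supremum in (P) is attained at a grid point, and $\|s\|_\infty=(M-1)/2$. Solving both estimates for $N$ gives the count in Section 1.1.

For the second result, let $\rho\in(0,1)$ and define

$$
\sigma_m(\rho):=(m-1)\Big(1-\frac{m\rho}2\Big),\qquad \sigma(\rho):=\max_{m\ge2}\sigma_m(\rho)=\sum_{j\ge1}(1-j\rho)_+ .
$$

Let $\kappa$ be the greatest convex minorant of $1/\sigma$ on $(0,1)$, and set

$$
\Theta(\rho):=\int_0^\rho\kappa(r)\,\mathrm dr .
$$

The convexification matters, because $1/\sigma$ has concave kinks at $\frac12,\frac13,\dots$. By Lemma A.1, $\Theta$ is an increasing bijection from $[0,1)$ onto $[0,\infty)$. It satisfies $\Theta(\rho)\sim\rho^2$ as $\rho\to0$ and $\Theta(\rho)=-\ln(1-\rho)+O(1)$.

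**Theorem 2.3.** *For the Euclidean norm, both $C^{\rm causal}(M,N)$ and $C^{\rm sur}(M,N)$ equal*

$$
(1+o(1))\,\sqrt W\;\Theta^{-1}(N/W)
$$

*as $M\to\infty$, uniformly in $N\ge1$.*

The proofs are completed in Section 4.6.

## 3. An Application to an Integer-Valued Control

Consider $\dot x=v$ with $v\in\{1,\dots,M\}$, and denote the state for a control $\alpha$ by $x(\alpha)$.

**Corollary 3.1.** *Let $M\to\infty$ and $N/W\to\tau\in(0,\infty)$. For SUR-SOS-VC, the supremum of $|x(\alpha)(T)-x(\omega)(T)|/\bar\Delta$ over all relaxed controls and all grids with $N$ intervals is $(\Theta^{-1}(\tau)+o(1))M^3/12$.*

*Proof.* The state error is $|\sum_ii\,\phi_{N,i}|=|\langle s,\phi_N\rangle|$. The upper bound follows from Theorem 2.3 and the Cauchy–Schwarz inequality.

Let $\bar\Delta=1$ and $0<\rho<\Theta^{-1}(\tau)$. For large $M$, Proposition 4.1 (2) below provides a run with $\rho s\prec\phi_N$. Relabel the modes so that $\phi_N$ is nonincreasing. Then $\langle s,\phi_N\rangle=\sum_kP_k(\phi_N)\ge\rho W$.

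The relabeled choices $i_n$ still maximize $\gamma_n$ on $F_n$, but may violate the tie-breaking convention. Replace $\alpha_n$ by $(1-\eta_n)\alpha_n+\eta_ne_{i_n}$ with $\eta_n:=\eta^{N+1-n}$. This preserves $F_n$. For $j\in F_n\setminus\{i_n\}$, it increases $\gamma_{n,i_n}-\gamma_{n,j}$ by $\eta_n(1-\alpha_{n,i_n}+\alpha_{n,j})+O(\eta\,\eta_n)$, which is positive for small $\eta>0$. Hence SUR-SOS-VC makes the choices $i_n$, and we let $\eta\to0$. □

## 4. Proof of Theorems 2.2 and 2.3

### 4.1. A Discrete View

From now on, we scale time so that $\bar\Delta=1$. One step of SUR-SOS-VC maps $\phi$ to $\phi'=\gamma-he_i$, where $\gamma=\phi+h\alpha$, $h\le1$, and $i$ maximizes $\gamma$ on the support $F$ of $\alpha$. Consequently,

$$
\phi'_j-\phi'_i\le1\quad\text{for all }j\in F, \tag{4.1}
$$

and

$$
\|\phi'\|_2^2-\|\phi\|_2^2=2h(\langle\gamma,\alpha\rangle-\gamma_i)+h^2(1-\|\alpha\|_2^2)\le1. \tag{4.2}
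$$

### 4.2. Key Idea

As in [8] and [2], we follow the sums of the largest entries. A sweep of $m$-fold ties through a staircase with step $\rho$ raises each sum by about $\sigma_m(\rho)$. Passing from $\rho s$ to $(\rho+\mathrm d\rho)s$ in this way takes $W\,\mathrm d\rho/\sigma(\rho)$ intervals. Alternating between two step heights reduces $1/\sigma$ to $\kappa$.

We use two potentials to show that no input is faster. The first controls a dominating profile near $w$. The second controls a test vector that is averaged backwards in time.

Comparison with an extreme move in a unit window, and the joint use of a second moment and a sum of pairwise distances, are ideas from the work of Paterson et al. on maximum overhang [10]. The total motion of the averaged vector is related to Chazelle's $s$-energy [4].

### 4.3. A Technical Proposition

**Proposition 4.1.** *For every causal rule on the equidistant grid, the following inputs exist. The $o(1)$ terms do not depend on the rule.*

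1. *For $M\ge3$ and $N\ge1$, an input with $P(\phi_N)\ge\big(1-\frac32\exp\big(\frac{-12N}{M(M-1)(M+19)}\big)\big)w$.*
2. *For fixed $\rho\in(0,1)$ and $M\to\infty$, an input with $\rho s\prec\phi_N$, provided that $N\ge(\Theta(\rho)+o(1))W$.*
3. *For $M\to\infty$ and $N/M^3\to0$, an input with $\|\phi_N\|_2^2\ge(1-o(1))N$.*

The proof is the content of Section 5.

### 4.4. Establishing the Bound Near the Staircase

**Lemma 4.2.** *Let $\phi\prec y$, where all gaps of $y$ lie in $[\frac12,1]$, and let $\phi'$ result from one step of SUR-SOS-VC. Then there is $k\in[M-1]$ such that $P_l(\phi')\le P_l(y)$ for $l\ne k$ and*

$$
P_k(\phi')\le\tfrac12\big(P_{k-1}(y)+P_{k+1}(y)+1\big).
$$

*Proof.* Let $y$ be sorted decreasingly. Set $b:=\gamma_i$ and $G_z(t):=\sum_j(z_j-t)_+$.

For $t\ge b$, the indices in $F$ do not contribute to $G_{\phi'}(t)$, so $G_{\phi'}(t)\le G_\phi(t)$. For $t\le b-1$, we have $G_{\phi'}(t)=G_\gamma(t)-h\le G_\phi(t)$. Hence

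$$
P_l(\phi')\le lt+G_{\phi'}(t)\le lt+G_y(t)\qquad\text{for }t\notin(b-1,b). \tag{4.3}
$$

The right side equals $P_l(y)$ if $t\in[y_{l+1},y_l]$. Thus $P_l(\phi')\le P_l(y)$ unless $[y_{l+1},y_l]\subset(b-1,b)$. As the gaps are at least $\frac12$, at most one index is exceptional. If there is none, any $k$ works because the gaps are at most one.

If $k$ is exceptional, then $y_k$ and $y_{k+1}$ are the only entries in $(b-1,b)$. The choices $t=b$ and $t=b-1$ in (4.3) bound $P_k(\phi')$ by $P_{k-1}(y)+b$ and by $P_{k+1}(y)-b+1$. Averaging the two bounds gives the claim. □

For a sequence $Q$ with $Q_0=Q_M=0$ and positive interior entries, define $\lambda_k:=\ln(Q_k/w_k)$ and

$$
\Lambda(Q):=\sum_{k=1}^{M-1}w_k\lambda_k-\frac12\sum_{k=1}^{M-2}w_kw_{k+1}(\lambda_{k+1}-\lambda_k)^2 .
$$

**Lemma 4.3.** *Let $M\ge3$ and $k\in[M-1]$.*

1. *It holds that $\partial\Lambda/\partial\lambda_k\le w_k\big(2-w_k(AQ)_k/Q_k\big)$.*
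2. *If $Q$ is concave, then replacing $Q_k$ by $\frac12(Q_{k-1}+Q_{k+1})$ preserves concavity and positivity, and decreases $\Lambda$ by at most $\frac{M+1}{M-1}$.*
3. *If $Q$ is concave, then $Q\ge\frac13e^{\Lambda(Q)/W}w$.*

*Proof.* (1) We have $\partial\Lambda/\partial\lambda_k=w_k\big(1-\sum_{l=k\pm1}w_l(\lambda_k-\lambda_l)\big)$, where terms with $l\in\{0,M\}$ are zero. The inequality $a\ge1-e^{-a}$ and the identity $Aw=1$ give

$$
\sum_{l=k\pm1}w_l(\lambda_k-\lambda_l)\ge w_{k-1}+w_{k+1}-\frac{w_k}{Q_k}(Q_{k-1}+Q_{k+1})=\frac{w_k(AQ)_k}{Q_k}-1 .
$$

(2) The new value $Q_k'$ is positive because $M\ge3$. The replacement sets $(AQ)_k$ to zero and decreases no other entry of $AQ$.

At the intermediate value $Q_k=e^aQ_k'$, we have $(AQ)_k/Q_k=2(1-e^{-a})$. Note that $w_k\ge(M-1)/2\ge1$. By (1) and the substitution $\xi=w_k(1-e^{-a})$, the decrease of $\Lambda$ is at most

$$
\int_0^\infty2w_k\big(1-w_k(1-e^{-a})\big)_+\,\mathrm da=\int_0^12(1-\xi)\Big(1+\frac{\xi}{w_k-\xi}\Big)\mathrm d\xi\le1+\frac1{w_k}\le\frac{M+1}{M-1}.
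$$

Here we used $(1-\xi)/(w_k-\xi)\le1/w_k$.

(3) Fix $j\in[M-1]$ and an affine function $\ell\ge Q$ with $\ell(j)=Q_j$. Since $\ell(0),\ell(M)\ge0$, we have $MQ_j\ge\min\{j,M-j\}\,(\ell(0)+\ell(M))$. Therefore

$$
\sum_kQ_k\le\frac{M-1}2\big(\ell(0)+\ell(M)\big)\le\frac{M(M-1)\,Q_j}{2\min\{j,M-j\}}\le3W\frac{Q_j}{w_j}.
$$

Jensen's inequality yields $\Lambda(Q)\le W\ln\big(\sum_kQ_k/W\big)\le W\ln(3Q_j/w_j)$. □

**Theorem 4.4.** *For $M\ge3$, every run of SUR-SOS-VC satisfies*

$$
\phi_n\prec\Big(1-\frac1{12}\exp\Big(\frac{-12n}{M(M-1)^2}\Big)\Big)s .
$$

*Proof.* Let $\mathcal Q_n$ consist of the concave sequences $Q$ with $Q_0=Q_M=0$ and

$$
0<Q_k\le\min\{w_k/4,\ w_k-P_k(\phi_n)\}\qquad\text{for }k\in[M-1].
$$

Superlevel sets of $\Lambda$ in $\mathcal Q_n$ are compact, because all $\lambda_k$ are negative and $\Lambda\le\sum_kw_k\lambda_k$. We show by induction that $\mathcal Q_n\neq\emptyset$ and

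$$
\max_{\mathcal Q_n}\Lambda\ge-W\ln4-n\,\frac{M+1}{M-1}. \tag{4.4}
$$

For $n=0$, take $Q=w/4$.

Let $Q$ maximize $\Lambda$ on $\mathcal Q_n$. If $(AQ)_k>\frac12$, then a small decrease of $Q_k$ stays in $\mathcal Q_n$ and increases $\Lambda$ by Lemma 4.3 (1). Hence $0\le AQ\le\frac12$. It follows that $w-Q$ is the profile of a vector $y$ with gaps in $[\frac12,1]$ and $\phi_n\prec y$.

By Lemma 4.2, replacing one entry $Q_k$ by the mean of its neighbors produces an element of $\mathcal Q_{n+1}$. Lemma 4.3 (2) completes the induction. The claim follows from (4.4) and Lemma 4.3 (3). □

### 4.5. Establishing the Euclidean Bound

#### 4.5.1. Averaging backwards in time

We say that $\tilde z$ arises from $z$ by a *pooling of size $d>0$* if the entries in a set $J$ are replaced by their mean $\zeta$, where one of them equals $\zeta-d$ and all others exceed $\zeta$. A pooling of size zero changes nothing. In both cases $\tilde z\prec z$.

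**Lemma 4.5.** *For every step $\phi\mapsto\phi'$ of SUR-SOS-VC and every $z$, there is a pooling $z\mapsto\tilde z$ of some size $d$ with $\langle z,\phi'\rangle\le\langle\tilde z,\phi\rangle+d$.*

*Proof.* Let $\zeta$ solve $\zeta-z_i=\sum_{j\in F\setminus\{i\}}(z_j-\zeta)_+$, and set $d:=\zeta-z_i$. Pool $i$ with those $j\in F$ for which $z_j>\zeta$.

The index $i$ maximizes $\tilde z$ on $F$, so $\langle\tilde z,\phi'-\phi\rangle=h(\langle\tilde z,\alpha\rangle-\tilde z_i)\le0$. Moreover, (4.1) gives

$$
\langle z-\tilde z,\phi'\rangle=\sum_{j\in F\setminus\{i\}}(z_j-\zeta)_+(\phi'_j-\phi'_i)\le d .\qquad\square
$$

For $z$ with zero sum, let

$$
\Gamma(z):=\sum_kP_k(z)=\frac12\sum_{j<l}|z_j-z_l| .
$$

Consider a pooling of size $d>0$ with $|J|=m$ and low entry $z_i$. An entry $z_l=t$ with $l\notin J$ contributes

$$
\frac12\sum_{j\in J}\big(|z_j-t|-|\zeta-t|\big)=\begin{cases}\sum_{j\in J}(z_j-t)_+,&t\ge\zeta,\\ (t-z_i)_+,&t\le\zeta\end{cases} \tag{4.5}
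$$

to the decrease of $\Gamma$. The pairs $\{i,j\}\subset J$ contribute $md/2$, and the other pairs in $J$ contribute a nonnegative amount. The $m-1$ positive deviations from $\zeta$ sum to $d$, so their squares sum to at least $d^2/(m-1)$. Thus

$$
\Gamma(z)-\Gamma(\tilde z)\ge\frac{md}2,\qquad \frac12\|z\|_2^2-\frac12\|\tilde z\|_2^2\ge\frac{md^2}{2(m-1)}. \tag{4.6}
$$

#### 4.5.2. The potential

Fix $\varepsilon\in(0,\frac14)$. Choose a smooth, concave, nondecreasing function $g$ on $[0,\infty)$ with

$$
\kappa^{-1}+\varepsilon\le g\le\kappa^{-1}+2\varepsilon .
$$

By Lemma A.1, such a function is obtained by averaging $\varepsilon+\kappa^{-1}(\,\cdot+a)$ against a smooth density supported in $a\in(0,\varepsilon)$. As $g$ is bounded, $g'(\infty)=0$. The function $\psi(u):=g(u)-ug'(u)$ is continuous, nondecreasing and bounded, and $\psi\ge\varepsilon$.

For $z$ with zero sum and $P=P(z)$, define

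$$
R_t(P):=E(\min\{P,tw\})+t\sum_k(P_k-tw_k)_+,\qquad R(z):=g(0)\Gamma(z)-\int_0^\infty R_t(P)\,g''(t)\,\mathrm dt .
$$

**Lemma 4.6.**

1. *If $\|z\|_2=\mu\sqrt W$, then $0\le R(z)\le W\int_0^\mu g$.*
2. *Let $\tilde z\prec z$. Set $\delta:=P(z)-P(\tilde z)$, $P^\theta:=P(\tilde z)+\theta\delta$ and $u^\theta_k:=P^\theta_k/w_k$. Then*

$$
R(z)-R(\tilde z)\ge\int_0^1\sum_{k=1}^{M-1}\Big(\psi(u_k^\theta)+g'(u_k^\theta)(AP^\theta)_k\Big)\delta_k\,\mathrm d\theta\ \ge\ \varepsilon\big(\Gamma(z)-\Gamma(\tilde z)\big).
$$

*Proof.* (1) Nonnegativity follows from $g''\le0$. Write $P=X+Y$ with $Y:=\min\{P,tw\}$, and let $\sum_kX_k=\xi W$. Wherever $X_k>0$, we have $(AY)_k\ge t$. Hence

$$
E(P)=E(X)+E(Y)+\langle X,AY\rangle\ge E(X)+R_t(P).
$$

The Cauchy–Schwarz inequality, applied to $\xi W=\langle X,Aw\rangle$, gives $E(X)\ge\xi^2W/2$. Since $Y$ is concave, we also have

$$
2E(Y)=\langle Y,AY\rangle\le t\langle w,AY\rangle=t\sum_kY_k\le t^2W .
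$$

Together,

$$
\frac{R_t(P)}W\le\min\Big\{\frac{\mu^2-\xi^2}2,\ \frac{t^2}2+t\xi\Big\}\le\int_0^\mu\min\{\nu,t\}\,\mathrm d\nu .
$$

For $t\ge\mu$, the last step uses the first expression. For $t<\mu$, the minimum is largest at $\xi=\mu-t$.

Finally, $\Gamma(z)=\langle P,Aw\rangle\le\mu W$ and $g(\nu)=g(0)-\int_0^\infty\min\{\nu,t\}\,g''(t)\,\mathrm dt$. Integration in $t$ proves (1).

(2) If $u_k^\theta<t$, then $(A\min\{P^\theta,tw\})_k\ge(AP^\theta)_k$. Since $\delta\ge0$, for all but finitely many $\theta$ we obtain

$$
\frac{\mathrm d}{\mathrm d\theta}R_t(P^\theta)\ge\sum_{k:\,u_k^\theta<t}(AP^\theta)_k\delta_k+t\sum_{k:\,u_k^\theta>t}\delta_k .
$$

Integrate in $\theta$ and against $-g''(t)\,\mathrm dt$. The identities $-\int_u^\infty g''=g'(u)$ and $g(0)-\int_0^utg''(t)\,\mathrm dt=\psi(u)$ give the first inequality. The second follows from $AP^\theta\ge0$, $g'\ge0$ and $\psi\ge\varepsilon$. □

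To handle the extreme ranks, let $B(z)$ be the sum of $P_k(z)$ over all $k$ with $\min\{k,M-k\}\le2\varepsilon M$. Both $R$ and $B$ are monotone with respect to $\prec$.

**Lemma 4.7.** *For all sufficiently large $M$, depending on $\varepsilon$, every pooling of size $d$ decreases $R+B$ by at least $(1-\varepsilon)d-1$.*

*Proof.* Let $d>0$ and $M\ge\varepsilon^{-3}$. Choose $\zeta^+>\zeta$ with $\sum_{j\in J}(z_j-\zeta^+)_+=\varepsilon d$. Form $\hat z$ from $z$ by truncating the entries in $J$ at $\zeta^+$ and adding $\varepsilon d$ to $z_i$. Then $\tilde z\prec\hat z\prec z$, and $\hat z\mapsto\tilde z$ is a pooling of size $\hat d:=(1-\varepsilon)d$ on the same set $J$.

Let $r$ be the number of entries of $\hat z$ in $[\zeta-\hat d,\zeta^+]$. They occupy the same ranks $k+1,\dots,k+r$ in $\hat z$ and in $\tilde z$. Hence these two profiles differ only at indices $k<l<k+r$.

*Case $r\ge\varepsilon^{-2}$.* By (4.5), each of the $r-m$ entries outside $J$ contributes at least $\varepsilon d$ to $\Gamma(z)-\Gamma(\tilde z)$. The pairs in $J$ contribute at least $md/2$. Thus $\Gamma(z)-\Gamma(\tilde z)\ge r\varepsilon d$, and Lemma 4.6 (2) gives $R(z)-R(\tilde z)\ge d$.

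*Case $r<\varepsilon^{-2}$ and $\min\{k,M-k-r\}<\varepsilon M$.* All indices at which the two profiles differ are counted in $B$. By (4.6),

$$
B(\hat z)-B(\tilde z)=\Gamma(\hat z)-\Gamma(\tilde z)\ge\hat d .
$$

*Case $r<\varepsilon^{-2}$ and $\min\{k,M-k-r\}\ge\varepsilon M$.* We apply Lemma 4.6 (2) to $\tilde z\prec\hat z$. The value $u_k:=u_k^\theta$ does not depend on $\theta$. Concavity of $P^\theta$ gives

$$
\frac kl\,u_k\le u_l^\theta\le\frac{M-k}{M-l}\,u_k\qquad\text{for }k<l<k+r .
$$

With $q:=1+1/(\varepsilon^3M)$ and $u^*:=qu_k$, this implies $u_l^\theta\in[u^*/q^2,u^*]$.

Since $\psi$ is continuous on $[0,\infty)$ and has a finite limit at infinity, $\sup_u\big(\psi(u)-\psi(u/q^2)\big)\le\varepsilon$ for large $M$. Therefore

$$
\psi(u_l^\theta)\ge a_0:=\psi(u^*)-\varepsilon\ge0,\qquad g'(u_l^\theta)\ge a_1:=g'(u^*)\ge0 .
$$

Concavity of $g$ yields $a_0+a_1\nu\ge g(\nu)-\varepsilon\ge\kappa^{-1}(\nu)$ for all $\nu\ge0$. Using $\frac{\mathrm d}{\mathrm d\theta}E(P^\theta)=\langle AP^\theta,\delta\rangle$, the estimates (4.6) and Lemma A.1, we conclude

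$$
R(\hat z)-R(\tilde z)\ge a_0\frac{m\hat d}2+a_1\frac{m\hat d^2}{2(m-1)}\ge\frac{m\hat d}2\,\kappa^{-1}\Big(\frac{\hat d}{m-1}\Big)\ge\hat d-1 .
$$

In each case, monotonicity of $R$ and $B$ gives the claim. □

**Theorem 4.8.** *Fix $\rho\in(0,1)$. If a run of SUR-SOS-VC satisfies $\|\phi_n\|_2\ge\rho\sqrt W$, then $n\ge(\Theta(\rho)-o(1))W$ as $M\to\infty$.*

*Proof.* Let $\mu:=\kappa(\rho)$ and $z:=\mu\sqrt W\,\phi_n/\|\phi_n\|_2$. Apply Lemma 4.5 backwards through the $n$ steps, and denote the sizes of the poolings by $d_l$. Since $\phi_0=0$ and $R+B\ge0$, Lemma 4.7 gives

$$
(1-\varepsilon)\mu\rho W\le(1-\varepsilon)\langle z,\phi_n\rangle\le(1-\varepsilon)\sum_{l=1}^nd_l\le n+R(z)+B(z).
$$

We have $P_k(z)\le\frac12\sqrt M\|z\|_2$ and $M^3\le16W$, so $B(z)\le8\varepsilon\mu W$. Together with Lemma 4.6 (1), this yields

$$
\frac nW\ge\mu\rho-\int_0^\mu\kappa^{-1}-11\varepsilon\mu=\Theta(\rho)-11\varepsilon\mu
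$$

for large $M$. As $\varepsilon$ was arbitrary, the claim follows. □

### 4.6. Assembling the Proofs

Theorem 2.2 follows from Theorem 4.4, Proposition 4.1 (1) and the monotonicity of the norm with respect to $\prec$.

For Theorem 2.3, it suffices to consider sequences with $M\to\infty$ and $N/W\to\tau\in[0,\infty]$.

- If $0<\tau<\infty$, combine Theorem 4.8 with Proposition 4.1 (2).
- If $\tau=\infty$, then $\Theta^{-1}(N/W)\to1$, and Theorem 2.2 applies.
- If $\tau=0$, then $\sqrt W\,\Theta^{-1}(N/W)\sim\sqrt N$. Combine (4.2) with Proposition 4.1 (3). □

## 5. Construction Algorithms

We now prove Proposition 4.1. The rule is deterministic and causal, so each input may be chosen after observing the current deviation. A binary input leaves the deviation unchanged and can fill any unused interval.

Our building block creates a tie among all admissible indices. For two modes, this is case C of Algorithm 6.1 in [8].

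**Lemma 5.1** (The move $(k,m)$). *Let $P=P(\phi)$, $k\in[M-1]$ and $2\le m\le k+1$. There is an input for one interval such that, for every admissible choice, the new profile satisfies $P'\ge P$ and*

$$
P'_k\ge\frac1mP_{k-m+1}+\frac{m-1}m(P_{k+1}+1).
$$

*Proof.* Sort $\phi$ decreasingly and let $J:=\{k-m+2,\dots,k+1\}$. Set $\alpha_j:=(b-\phi_j)_+$ on $J$ and $\alpha_j:=0$ elsewhere, with $b$ chosen so that these numbers sum to one.

All admissible indices have $\gamma_j=b$, and $k+1$ is one of them. Up to a permutation, the outcome is therefore $\gamma-e_{k+1}$. Its partial sums are at least those of $\phi$, and the $k$-th one equals $P_{k+1}+1-b$. Finally, $mb\le\sum_{j\in J}\gamma_j=P_{k+1}-P_{k-m+1}+1$. □

Let $p$ be a reference sequence with $Ap\le\rho$ at the indices strictly between $k-m+1$ and $k+1$. Convexity of $p_l+\rho l^2/2$ gives

$$
p_k\le\frac1mp_{k-m+1}+\frac{m-1}mp_{k+1}+\frac{(m-1)\rho}2 .
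$$

Hence the excess $D:=P-p$ satisfies

$$
D'_k\ge\frac1mD_{k-m+1}+\frac{m-1}mD_{k+1}+\frac{\sigma_m(\rho)}m. \tag{5.1}
$$

### 5.1. Long Grids

Let $b_k:=\lceil2w_k/M\rceil$. Then $b_0=b_M=0$ and $|b_{k+1}-b_k|\le1$.

> **Algorithm 5.1.** For $\ell=1,2,\dots$, execute the move $(k,2)$ for all $k\in[M-1]$ with $k\equiv\ell\pmod2$ and $\ell\le b_k+1$.

**Lemma 5.2.** *Algorithm 5.1 uses at most $(M-1)(M+19)/12$ intervals. If it starts from $P\ge(1-\eta)w$ with $0<\eta\le1$, it ends with $P\ge(1-\eta(1-1/M))w$.*

*Proof.* Index $k$ is treated at most $b_k/2+1\le w_k/M+3/2$ times. Summation gives the count.

Let $D:=P-(1-\eta)w$. We claim that $D_k\ge\frac\eta2\min\{\ell,b_k\}$ once $k$ has been treated at level $\ell$. Before this move, each neighbor $l=k\pm1$ satisfies

$$
D_l\ge\frac\eta2\min\{\ell-1,b_l\}\ge\frac\eta2\big(\min\{\ell,b_k\}-1\big).
$$

This is immediate if $\ell=1$ or $l\in\{0,M\}$. Otherwise, $l$ was treated at level $\ell-1$, because $\ell-1\le b_k\le b_l+1$. Now (5.1) with $\sigma_2(1-\eta)=\eta$ proves the claim.

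The last level for $k$ is at least $b_k$. Thus $D_k\ge\eta b_k/2\ge\eta w_k/M$ at the end. □

*Proof of Proposition 4.1 (1).* Start with $\eta=1$ and run Algorithm 5.1 exactly $r:=\lfloor12N/((M-1)(M+19))\rfloor$ times. The final value of $\eta$ is at most $e^{-r/M}$. Since $e^{1/M}\le\frac32$, the claim follows. □

### 5.2. Grids With Order $M^3$ Intervals

For an integer interval $I$, let $I^K$ be its enlargement by $K$ indices on both sides.

**Definition 5.3.** A number $a>0$ is a *price* for $\rho\in(0,1)$ if there are $H>0$ and $K\in\mathbb N$, independent of $M$, with the following property. Suppose that $I^K\subset\{0,\dots,M\}$, that $P\ge p$ on $I^K$, and that $Ap\le\rho$ in the interior of $I^K$. Then at most $aH|I|+K$ moves achieve $P\ge p+H$ on $I$. We call this *lifting* $I$.

**Lemma 5.4.** *The infimum $\pi(\rho)$ of all prices for $\rho$ is at most $\kappa(\rho)$.*

*Proof.* We show that $\pi$ is a convex minorant of $1/\sigma$.

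*Step 1: $\pi\le1/\sigma$.* Choose $m$ with $\sigma_m(\rho)=\sigma(\rho)$, let $K\ge m$, and let $I=\{k_1,\dots,k_2\}$. Execute the moves $(k,m)$ for $k=k_2+K-1,\dots,k_1$ in decreasing order. Since $D\ge0$ on $I^K$, estimate (5.1) gives

$$
\sigma(\rho)-D_k'\le(1-1/m)\big(\sigma(\rho)-D_{k+1}\big).
$$

We end with $D\ge H:=\sigma(\rho)\big(1-(1-1/m)^K\big)$ on $I$. Thus $1/H$ is a price, and we let $K\to\infty$.

*Step 2: iteration.* Lifting $I^{(r-1)K},\dots,I^K,I$ in turn shows that $H$ may be replaced by $rH$ at the same price, with a larger $K$. Also, $H$ may be replaced by any $H'\in(0,H)$ if $a$ is multiplied by $H/H'$. After an arbitrarily small increase, any two prices therefore admit common values of $H$ and $K$.

*Step 3: convexity.* Let $\rho=(\rho_1+\rho_2)/2$ with $\rho_1<\rho_2$, and let $a_1,a_2$ be prices for $\rho_1,\rho_2$ with common $H,K$. For $L>2K$, choose a $2L$-periodic sequence $\chi\le0$ with

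$$
A\chi=\rho_1-\rho\ \text{ on }\{1,\dots,L\},\qquad A\chi=\rho_2-\rho\ \text{ on }\{L+1,\dots,2L\}.
$$

It exists because the prescribed values have mean zero. If $Ap\le\rho$, then $\hat p:=p+\chi\le p$ satisfies $A\hat p\le\rho_2$ throughout, and $A\hat p\le\rho_1$ on the first half of each period.

Use $\hat p$ as the reference. In each period, lift $\{K+1,\dots,L-K\}$ at price $a_1$, and lift the two remaining pieces at price $a_2$. Moves never decrease $P$, so completed lifts persist. The number of moves per period is at most

$$
a_1HL+a_2H(L+2K)+3K=:2LHa',\qquad\text{where }a'=\frac{a_1+a_2}2+O(1/L).
$$

Enlarge $I$ to full periods and iterate $r$ times as in Step 2. This gives

$$
P\ge\hat p+rH\ge p+rH-\|\chi\|_\infty\quad\text{on }I
$$

after $a'rH|I|+O(1)$ moves. The required margin and the $O(1)$ term do not depend on $I$ or $M$. Hence $a'rH/(rH-\|\chi\|_\infty)$ is a price for $\rho$ when $r$ is large.

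Letting $r\to\infty$ and then $L\to\infty$ shows that $\pi$ is midpoint convex. It is also finite and nondecreasing, hence convex. □

**Lemma 5.5.** *Let $0\le\rho_-<\rho_+<1$, and let $a$ be a price for $\rho_+$. Starting from $P\ge\rho_-w$, at most $a(\rho_+-\rho_-)W+O(M^2)$ moves achieve $P\ge\rho_+w$.*

*Proof.* Let $H,K$ belong to $a$, and set $\beta:=\min\{H,1-\rho_+\}/(KM)$. Over $K$ indices, $\beta w$ changes by at most $\frac12\min\{H,1-\rho_+\}$. Suppose that $P\ge\rho w$ with $\rho\le\rho_+$, and define the intervals

$$
I_1:=\{K,\dots,M-K\},\qquad I_r:=\{k:\beta w_k>(r-1)H\}\quad\text{for }r\ge2 .
$$

They satisfy $I_{r+1}^K\subset I_r$. Lifting them in turn gives $P\ge\rho w+rH$ on $I_r$. Since $\beta w\le rH$ outside $I_{r+1}$, we obtain $P\ge(\rho+\beta)w$ on $I_1$. At each remaining index, $\beta w_k\le(1-\rho)/2$, so a single move $(k,2)$ gives the same inequality by (5.1).

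Only $O(M)$ of the intervals are nonempty, and $H\sum_r|I_r|\le\beta W+HM$. Thus $a\beta W+O(M)$ moves increase $\rho$ by $\beta$. We repeat this $\lceil(\rho_+-\rho_-)/\beta\rceil=O(M)$ times. □

*Proof of Proposition 4.1 (2).* Fix a partition $0=\rho_0<\dots<\rho_r=\rho$. By Lemmas 5.4 and 5.5, we reach $P\ge\rho w$ within

$$
\Big(\sum_{l=1}^r\kappa(\rho_l)(\rho_l-\rho_{l-1})+o(1)\Big)W
$$

intervals. These Riemann sums tend to $\Theta(\rho)$ as the partition is refined. □

### 5.3. Short Grids

*Proof of Proposition 4.1 (3).* We adapt the pigeonhole argument of [1]. By the identity in (4.2), every move increases $\|\phi\|_2^2$ by exactly $1-\|\alpha\|_2^2$. In particular, $\|\phi\|_2^2\le N$ throughout, so at least $M/2$ entries have modulus at most $\sqrt{2N/M}=o(M)$.

Fix $m\ge2$. Among these entries, some $m$ of consecutive ranks lie in an interval of length $o(1)$. The move on them has $\max_j\alpha_j\le1/m+o(1)$, so it gains at least $1-1/m-o(1)$. We use such a move in every interval and then let $m\to\infty$. □

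## 6. Concluding Remarks

The grid size improves the constant $(M-1)/2$ in (P) by at least a fixed fraction while $N=O(M^3)$. Beyond this range, the relative gain decays exponentially with rate $(12+o(1))/M^3$ per interval, and no causal rule in the sense of Definition 2.1 retains it longer.

The update in Lemma 4.3 (2) is a Gauss–Seidel step for $AP=1$. Visiting the indices in their natural order, as the sweeps of Algorithm 6.2 in [8] do, has the classical asymptotic factor $\cos^2(\pi/M)$ per sweep [12]. This corresponds to the exponent $\pi^2$ in place of $12$. Lemmas 4.3 and 5.2 therefore also show that, starting from $P=0$ and as $M\to\infty$, the best ordering accelerates this iteration by exactly the factor $12/\pi^2$.

For the maximum norm, we have not determined the counterpart of $\Theta$. The prefactor in Theorem 2.2 and the sharp constant in the cube-root regime $N\ll M^3$ are not settled here.

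## Appendix A. Elementary Computations

**Lemma A.1.** *With $\kappa(0):=0$, the function $\kappa$ is an increasing convex bijection from $[0,1)$ onto $[0,\infty)$. It satisfies $\kappa(\rho)\sim2\rho$ as $\rho\to0$ and*

$$
\frac1{1-\rho}-2\le\kappa(\rho)\le\frac1{1-\rho}.
$$

*Its inverse is concave and $\frac12$-Lipschitz. For all integers $m\ge2$ and all $d>0$,*

$$
\kappa^{-1}\Big(\frac d{m-1}\Big)\ge\frac2m\Big(1-\frac1d\Big).
$$

*Proof.* Comparison with an integral gives $\frac1{2\rho}-1\le\sigma(\rho)\le\frac1{2\rho}$. Also, $\sigma(\rho)\ge1-\rho$, with equality for $\rho\ge\frac12$. Hence $2\rho$ and $\frac1{1-\rho}-2$ are convex minorants of $1/\sigma$. Together with $\kappa\le1/\sigma$ and the convexity of $\kappa$, this gives all claims but the last.

The last claim is trivial for $d\le1$. For $d>1$, let $\rho:=\frac2m(1-\frac1d)$. Then $\sigma_m(\rho)=(m-1)/d$, so $\kappa(\rho)\le d/(m-1)$. □
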